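\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{conclusion}{Conclusion}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The spacings process over all steps]{The Spacings Process over All Steps: Gaussian Approximation and the Worst Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical process of non-overlapping $k$-spacings has been studied for one prescribed step $k$. Here all the steps of a uniform sample with $n$ simple spacings are taken together. With the spacings scaled by $n$, the largest of the $n$ Kolmogorov--Smirnov statistics is
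\[
\Big(\frac{4-\pi}{4\pi}\log n\Big)^{1/2}+\Big(\frac{\pi-3}{2\pi}\log\log n\Big)^{1/2}+o_{\PP}(1),
\]
and it is attained at a step $n^{1/2+o_{\PP}(1)}$. After normalization, the maximum and the logarithm of that step converge to independent Gumbel and Laplace variables. This is derived from a Gaussian approximation of the upper envelope of the statistics over $n^a\le k\le n^{1-a}$, for any fixed $0<a<1/2$. We also prove the almost sure Glivenko--Cantelli theorem uniformly in $k\le K_n$ when $K_n=o(n/\log\log n)$, and show that it fails for steps of order $n/\log\log n$.
\end{abstract}

\maketitle

\section{Introduction}

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Write $0=U_{0,n}\le U_{1,n}\le\dots\le U_{n,n}=1$ for the points $0,U_1,\dots,U_{n-1},1$ in increasing order. Each step $1\le k\le n$ gives the non-overlapping $k$-spacings
\[
D^k_{i,n}=U_{ik,n}-U_{(i-1)k,n},\qquad 1\le i\le N_k=\lfloor n/k\rfloor ,
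\]
and the $k$-spacings process
\[
\beta_{n,k}(x)=N_k^{1/2}\{F_{n,k}(x)-H_k(x)\},\qquad x\ge0,
\]
where
\[
F_{n,k}(x)=\frac{\#\{i\le N_k:\ nD^k_{i,n}\le x\}}{N_k},\qquad
H_k(x)=\int_0^x\frac{t^{k-1}e^{-t}}{(k-1)!}\,dt .
\]
The supremum norm $\|\beta_{n,k}\|$ is the Kolmogorov--Smirnov statistic of step $k$. Three lines of earlier work concern us.

\medskip
\noindent (i) For a fixed step, the limit theory goes back to Pyke \cite{Py}, Shorack \cite{Sh} and del Pino \cite{dP}. Gaussian approximations are due to Aly, Beirlant and Horv\'ath \cite{ABH}; recent refinements, still for fixed $k$, are in Bouzebda and Nessigha \cite{BN}. Lo \cite{Lo}, whose paper is our starting point, lets $k$ tend to infinity along a prescribed sequence.

\medskip
\noindent (ii) Strong laws for the empirical distribution of spacings are in Beirlant and van Zuijlen \cite{BZ}. For non-overlapping spacings with a growing step, \cite[Theorem 5]{Lo} gives a Glivenko--Cantelli theorem when $k/N_k\to0$, that is, when $k=o(n^{1/2})$.

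\medskip
\noindent (iii) The choice of $k$ as a function of $n$ in spacings tests is discussed, through asymptotic efficiencies, by Jammalamadaka, Zhou and Tiwari \cite{JZT}.

\medskip
In these works the step is chosen before the data are seen. But one sample determines all the processes $\beta_{n,1},\dots,\beta_{n,n}$. How large can the statistic be made by choosing the step afterwards, and which step is the worst? To our knowledge this has not been asked.

For each prescribed sequence of steps, $\|\beta_{n,k}\|$ is bounded in probability. Since $k$ is a scale parameter, the Darling--Erd\H{o}s theorem \cite{DE} suggests that maximizing over it should cost $(\log\log n)^{1/2}$. That turns out to be only the second term. We prove that
\begin{equation}\label{head}
\max_{1\le k\le n}\|\beta_{n,k}\|=\sigma(\log n)^{1/2}+\tau(\log\log n)^{1/2}+o_{\PP}(1),
\end{equation}
where
\[
\sigma^2=\frac{4-\pi}{4\pi},\qquad \tau^2=\frac{\pi-3}{2\pi}.
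\]
The reason is that a change of step moves the blocks as well as stretching them. The part of $\beta_{n,k}$ which depends on the position of the blocks takes about $\min(K,n/K)$ nearly independent values as $k$ runs from $K$ to $2K$. It gives the first term of \eqref{head} and singles out the steps near $n^{1/2}$. The other part varies slowly with $\log k$ and gives the second term and the limit law.

Section 2 makes this description precise as a Gaussian approximation. Section 3 gives an almost sure bound valid for all steps, and shows that the threshold for the Glivenko--Cantelli theorem is $n/\log\log n$. Section 4 gives the joint limit law of the maximum and of the step which attains it; this contains \eqref{head}. A coupling lemma is proved in the Appendix.

\section{The Gaussian approximation}

For fixed $k$, the process $\beta_{n,k}$ can be approximated within $O(n^{-1/4}(\log n)^{3/4})$ by a Gaussian process indexed by $x$ \cite{ABH}. Such a coupling is built from the block sums of one step and does not describe the joint law of several steps. The Gaussian process that we need is indexed by $\log k$.

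\begin{definition}
We denote by $X$ a continuous centred stationary Gaussian process on $\mathbb R$ with covariance
\[
\Gamma(s)=\frac1{2\pi}\Big\{(\rho+\rho^{-1})\arcsin\rho+2(1-\rho^2)^{1/2}-3\Big\},\qquad \rho=e^{-|s|/2}.
\]
\end{definition}

Lemma \ref{cov}(b) below shows that $\Gamma$ is a covariance function. Putting $\rho=\cos\theta$ gives $2\pi\Gamma(s)=\pi-3-2(\theta-\sin\theta)+O(s^2)$ near $s=0$. Together with an expansion at $\rho=0$, this yields
\begin{equation}\label{Gam}
\Gamma(s)=\tau^2\Big(1-\frac{|s|^{3/2}}{3(\pi-3)}+O(s^2)\Big)\quad(s\to0),\qquad
\Gamma(s)=O(e^{-|s|})\quad(|s|\to\infty).
\end{equation}
In particular a continuous version exists. Throughout the paper,
\[
L=\log n,\qquad h(s)=\{2\min(s,L-s)\}^{1/2},\quad 0\le s\le L .
\]

\begin{theorem}\label{T1}
Let $0<a<1/2$. For each $n$, the sample and a copy $X_n$ of $X$ can be defined on one probability space so that, with probability tending to one,
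\[
\Big|\max_{k:\ \log k\in I}\|\beta_{n,k}\|-\max_{s\in I}\big\{\sigma h(s)+|X_n(s)|\big\}\Big|\le L^{-1/10}
\]
simultaneously for all closed intervals $I\subset[aL,(1-a)L]$ of length at least $1/L$.
\end{theorem}

Since $h$ varies by $O(L^{-1/2})$ on intervals of bounded length in this range, we obtain at once the following.

\begin{corollary}
If $n^a\le K_n\le n^{1-a}$ for some $a>0$, then
\[
\max_{K_n\le k\le 2K_n}\|\beta_{n,k}\|-\sigma\{2\log\min(K_n,n/K_n)\}^{1/2}
\ \xrightarrow{\ d\ }\ \max_{0\le s\le\log2}|X(s)| .
\]
\end{corollary}

We shall use the elementary bounds, also used in \cite{Lo},
\begin{equation}\label{Hb}
\sup_x xH_k'(x)\le k^{1/2},\qquad \sup_x x^2|H_k''(x)|\le Ck .
\end{equation}

\begin{remark}\label{norm}
In \cite{Lo} the spacings are multiplied by $kN_k$ and not by $n$. By \eqref{Hb}, this changes $\|\beta_{n,k}\|$ by at most $(kN_k)^{1/2}\log(n/(kN_k))\le(k/N_k)^{1/2}$. The two conventions thus agree asymptotically in the range $k/N_k\to0$ considered there.
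\end{remark}

The proof splits $\beta_{n,k}$ into its overlapping counterpart and a remainder. Comparing overlapping and disjoint spacings statistics is classical; see \cite{RK,JZT}. Maxima which split into a weakly and a strongly dependent part occur in Mittal and Ylvisaker \cite{MY}, and we use Zaitsev's theorem in the way made familiar by Einmahl and Mason \cite{EM}.

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.}
Let $E_1,E_2,\dots$ be independent standard exponential variables with partial sums $S_j$, $S_0=0$. We take $U_{j,n}=S_j/S_n$, which represents all the steps at once. For $j\ge0$, $0\le u\le 1$ and $0\le r<k$, put
\[
\eta_k(j,u)=\mathbf 1\{H_k(S_{j+k}-S_j)\le u\}-u,\qquad
\Lambda_k^r(u)=N_k^{-1/2}\sum_{0\le i<N_k}\eta_k(ik+r,u).
\]
We call $(j,j+k]$ the \emph{window} of $\eta_k(j,u)$. Each $\Lambda^r_k$ is the empirical process of $N_k$ independent uniform variables. With $\Lambda_k=\Lambda_k^0$ and $\mu=S_n/n$,
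\begin{equation}\label{rep}
\beta_{n,k}(x)=\Lambda_k(H_k(\mu x))+N_k^{1/2}\{H_k(\mu x)-H_k(x)\}.
\end{equation}
By \eqref{Hb} and the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, for all $1\le k\le n$ and $t>0$,
\begin{equation}\label{crude}
\|\beta_{n,k}\|\le\|\Lambda_k\|+n^{1/2}|\log\mu|,\qquad \PP(\|\Lambda_k\|>t)\le2e^{-2t^2}.
\end{equation}

Let $\Phi$ be the standard normal distribution function and $\phi=\Phi'\circ\Phi^{-1}$. Since $\phi'=-\Phi^{-1}$ has norm one in $L^2(0,1)$, we have $|\phi(u)-\phi(u')|\le|u-u'|^{1/2}$. Define
\[
Z=\frac{S_n-n}{n^{1/2}},\qquad A_k=\frac1k\sum_{0\le r<k}\Lambda_k^r,\qquad
R_k=\Lambda_k-A_k,\qquad V_k=A_k+Z\phi ,
\]
and
\[
\cK=\mathbb Z\cap[n^a,n^{1-a}],\qquad \delta=L^{-20},\qquad \cU=(\half+\delta\mathbb Z)\cap(0,1).
\]

In the rest of this proof $n$ is large, and $c,C$ are positive constants which depend only on $a$ and may change from line to line. An event is \emph{negligible} if its probability is $O(n^{-q})$ for every $q$, uniformly in the parameters involved. A union of polynomially many negligible events is negligible.

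We need two tools for dependent sums. If $T_1,T_2,\dots$ is a finite $4$-dependent sequence of centred variables with $|T_i|\le M$ and $\sum\Var T_i\le B$, then Bernstein's inequality, applied to each residue class modulo $5$, gives
\begin{equation}\label{Bern}
\PP\Big(\Big|\sum T_i\Big|>t\Big)\le C\exp\Big(-\frac{ct^2}{B+Mt}\Big).
\end{equation}
The second tool is proved in the Appendix. As usual, $\|Y\|_{\psi_1}=\inf\{t>0:\EE e^{|Y|/t}\le2\}$.

\begin{lemma}\label{coup}
Let $d\le L^{30}$ and $p\ge n^a/2$. Let $T_1,\dots,T_p$ be a $4$-dependent sequence of centred vectors in $\mathbb R^d$ whose coordinates have $\psi_1$-norm at most $Cp^{-1/2}$. Let $\Sigma$ be a covariance matrix which differs from that of $T=\sum T_i$ by at most $\varepsilon$ in each entry. Then an extension of the probability space carries a centred Gaussian vector $G$ with covariance $\Sigma$ such that, outside a negligible event,
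\[
|T-G|\le dL\varepsilon^{1/2}+n^{-c}.
\]
\end{lemma}

We first compute covariances. For $0<u<1$ and $z=\Phi^{-1}(u)$, let
\[
g_u(\rho)=\frac1{2\pi}\int_0^\rho\frac{e^{-z^2/(1+t)}}{(1-t^2)^{1/2}}\,dt,\qquad
v(u)=g_u(1)-2\int_0^1g_u(\rho)\,d\rho .
\]
By the classical formula for the bivariate normal law, $g_u(\rho)$ is the covariance of $\mathbf 1\{G\le z\}$ and $\mathbf 1\{G'\le z\}$ for a standard normal pair with correlation $\rho$. In particular $g_u(1)=u(1-u)$. We also have $|g_u(\rho)-g_u(\rho')|\le C|\rho-\rho'|^{1/2}$, and we write $g(\rho)=g_{1/2}(\rho)=(2\pi)^{-1}\arcsin\rho$.

\begin{lemma}\label{cov}
The following hold uniformly for $k\le l$ in $\cK$ and $0<u<1$.
\begin{itemize}
\item[(a)] $\Var R_k(u)=v(u)+O(n^{-c})$. Moreover $v(\half)=\sigma^2$ and $v(u)^{1/2}\le\sigma-c(u-\half)^2$.
\item[(b)] $\Cov(V_k(\half),V_l(\half))=\Gamma(\log(l/k))+O(n^{-c})$.
\item[(c)] If $k^2/(\delta n)\le l-k\le\delta k$, then $|\Cov(R_k(\half),R_l(\half))|\le C\delta^{1/2}$.
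\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{cov}.}
By \cite{KMT}, the sums $S_j$ can be coupled with a Wiener process $W$ so that $\max_{j\le2n}|S_j-j-W(j)|\le L^2$ outside a negligible event. Outside that event, by the Berry--Esseen theorem, $H_k(S_{j+k}-S_j)$ is within $n^{-c}$ of the uniform variable $\Phi(k^{-1/2}\{W(j+k)-W(j)\})$ for $j\le n$. Substituting the second variable for the first therefore changes $\eta_k(j,u)$ by $O(n^{-c})$ in $L^2$. Hence, for some $c_1>0$, if two windows share $w$ integers then
\begin{equation}\label{two}
\EE\,\eta_k(j,u)\eta_l(j',u)=g_u(\rho)+O(n^{-c_1}),\qquad \rho=w/(kl)^{1/2}.
\end{equation}
The left side vanishes when $w=0$. The same coupling and the identity $(xH_k')'=(k-x)H_k'$ give, for $u=H_k(x)$,
\begin{equation}\label{one}
k^{-1/2}xH_k'(x)=-\EE\big[\eta_k(0,u)\,k^{-1/2}(S_k-k)\big]=\phi(u)+O(n^{-c}).
\end{equation}

(a) By \eqref{two}, $\Cov(\Lambda_k^r(u),\Lambda_k^{r'}(u))=g_u(t)+g_u(1-t)+O(n^{-c})$ with $t=|r-r'|/k$. For every $r$, the average of this over $r'$ is $2\int_0^1g_u+O(n^{-c})$. The formula for the variance follows. Integration by parts gives, with $y=z^2$,
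\[
2\pi v=\int_0^1\frac{2t-1}{(1-t^2)^{1/2}}\,e^{-y/(1+t)}\,dt ,
\]
which equals $2-\pi/2=2\pi\sigma^2$ at $y=0$. Since $(2t-1)(e^{-y/(1+t)}-e^{-2y/3})\ge0$,
\[
-2\pi\frac{dv}{dy}\ge e^{-2y/3}\int_0^1\frac{2t-1}{(1+t)(1-t^2)^{1/2}}\,dt=(\pi-3)e^{-2y/3}.
\]
Thus $v(u)\le\sigma^2-c\min(z^2,1)$, which gives the last assertion.

(b) Here $u=\half$ is omitted from the notation. We first improve \eqref{two} to
\begin{equation}\label{twob}
\EE\,\eta_k(j)\eta_l(j')=g(\rho)+O\big(n^{-c}(k/l)^{1/2}\big).
\end{equation}
This follows from \eqref{two} if $l/k\le n^{c_1}$, so let $l/k>n^{c_1}$. Let $Y$ be the sum of $E_i-1$ over the $w$ common indices, and let $m=l+O(1)$ be the median of $H_l$. Conditioning on the shorter window shows that the left side is $\EE[\eta_k(j)H_{l-w}(m-w-Y)]$. Stirling's formula gives
\[
H'_{l-w}(m-w)=(2\pi l)^{-1/2}(1+O(k/l)),\qquad \sup|H''_{l-w}|\le C/l .
\]
Exchangeability and \eqref{one} give $\EE[\eta_k(j)Y]=-w(2\pi k)^{-1/2}(1+O(n^{-c}))$. Since $\EE\eta_k(j)=0$ and $\EE Y^2\le k$, Taylor's formula shows that the left side of \eqref{twob} is $(2\pi)^{-1}\rho\,(1+O(n^{-c}))+O(k/l)$. As $\rho\le(k/l)^{1/2}$, this proves \eqref{twob}.

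Now $A_k=k^{-1}N_k^{-1/2}\sum_{0\le j<kN_k}\eta_k(j)$. Put $\rho_0=(k/l)^{1/2}$. For all but $O(l)$ of the values $0\le j'<lN_l$, every window of length $k$ which meets $(j',j'+l]$ occurs in this sum. For such $j'$,
\[
\sum_j\EE\,\eta_k(j)\eta_l(j')=(l-k+1)g(\rho_0)+2\sum_{w=1}^{k-1}g\Big(\frac{w}{(kl)^{1/2}}\Big)+O\big(n^{-c}(kl)^{1/2}\big).
\]
For the other $j'$ the sum is $O((kl)^{1/2})$. It follows that
\begin{align*}
\Cov(A_k,A_l)&=(\rho_0^{-1}-\rho_0)g(\rho_0)+2\int_0^{\rho_0}g+O(n^{-c})\\
&=\Gamma(\log(l/k))+(2\pi)^{-1}+O(n^{-c}).
\end{align*}
At most $k$ windows of $A_k$ are not contained in $(0,n]$, so \eqref{one} gives $\Cov(A_k,Z)=-(2\pi)^{-1/2}+O(n^{-c})$. Since $\phi(\half)=(2\pi)^{-1/2}$, (b) follows.

(c) Again $u=\half$. For real $x$ put
\[
\psi(x)=\sum_{i\in\mathbb Z}g\Big(\frac{|(x,x+k]\cap(il,(i+1)l]|}{(kl)^{1/2}}\Big),
\]
where $|\cdot|$ is length. At most two terms are non-zero. The function $\psi$ is bounded, has period $l$, and satisfies $|\psi(x)-\psi(x')|\le C(|x-x'|/k)^{1/2}$. By \eqref{two} and periodicity,
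\[
\Cov(\Lambda_k^r,\Lambda_l^{r'})=(N_kN_l)^{-1/2}\sum_{0\le i<N_k}\psi\big(r-r'-i(l-k)\big)+O(n^{-c}).
\]
We have $N_k/N_l=1+O(\delta)$. The sum is a Riemann sum of mesh $l-k\le\delta k$ over an interval of length $N_k(l-k)\ge k/(2\delta)$, which contains at least $c/\delta$ periods. So the covariance is $\bar\psi+O(\delta^{1/2})$ for all $r,r'$, where $\bar\psi$ is the mean of $\psi$ over a period. Finally, $R_k$ is a linear combination of the $\Lambda_k^r$ whose coefficients have sum $0$ and absolute sum at most $2$, and likewise for $R_l$. The constant $\bar\psi$ therefore cancels. \qed

\begin{lemma}\label{osc}
Outside a negligible event, for all $k\le l$ in $\cK$ and all $u,u'\in[0,1]$ with $|u-u'|\le\delta$,
\begin{align}
|\Lambda_k(u)-\Lambda_l(u')|&\le L^{-3}\qquad\text{if } l-k\le\delta k^2/n,\label{oL}\\
|A_k(u)-A_l(u')|&\le L^{-3}\qquad\text{if } l-k\le2\delta k,\label{oA}
\end{align}
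and
\begin{equation}\label{lin}
\Big|\,\|\beta_{n,k}\|-\max_{u\in\cU}|R_k(u)+V_k(u)|\,\Big|\le L^{-2}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{osc}.}
By \eqref{Bern}, outside a negligible event, $|\Lambda_k^r(u)-\Lambda_k^r(u')|\le\delta^{1/2}L$ for all $k\in\cK$, all $r$, and all $u,u'\in n^{-1}\mathbb Z\cap[0,1]$ at distance at most $2\delta$. Since $\Lambda_k^r(u)+N_k^{1/2}u$ is non-decreasing, every $\Lambda_k^r$, and hence $A_k$, oscillates by $O(L^{-9})$ on intervals of length $\delta$. For \eqref{oL} and \eqref{oA} it now suffices to get the bound $O(L^{-4})$, outside a negligible event, for fixed $k<l$ and $u=u'\in\cU$.

Let $l-k\le\delta k^2/n$. Then $N_k-N_l\in\{0,1\}$, so
\[
\Lambda_k(u)-\Lambda_l(u)=N_k^{-1/2}\sum_{0\le i<N_l}\{\eta_k(ik,u)-\eta_l(il,u)\}+O(N_k^{-1/2}).
\]
The two windows in the $i$th term lie in $(ik,(i+2)k]$ and share at least $(1-\delta)k$ integers. The terms are therefore $1$-dependent, with variance at most $C\delta^{1/2}$ by \eqref{two}. Apply \eqref{Bern} with $t=\delta^{1/4}L=L^{-4}$.

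Let $l-k\le2\delta k$. Using only $|\eta|\le1$, we have
\[
A_k(u)-A_l(u)=(nk)^{-1/2}\sum_{0\le j<n}\{\eta_k(j,u)-(k/l)^{1/2}\eta_l(j,u)\}+O(N_k^{-1/2}).
\]
Each term in braces has variance at most $C\delta^{1/2}$. Grouping the terms in runs of $k$ gives a $2$-dependent sum, to which \eqref{Bern} applies with $B=C\delta^{1/2}$, $M=2(k/n)^{1/2}$ and $t=L^{-4}$.

For \eqref{lin}, discard also the negligible event $\{|Z|>L\}$. By \eqref{Hb}, $|H_k(\mu x)-H_k(x)|\le\delta$ for all $x$. Taylor's formula, \eqref{Hb} and \eqref{one} show that the last term of \eqref{rep} is $Z\phi(H_k(x))+O(n^{-c})$. Hence $\beta_{n,k}(x)=(\Lambda_k+Z\phi)(H_k(x))+O(L^{-3})$. The function $\Lambda_k+Z\phi=R_k+V_k$ oscillates by $O(L^{-3})$ on intervals of length $\delta$, and \eqref{lin} follows. \qed

\medskip
The next lemma shows that $R_k$ has a deterministic envelope, which it reaches with both signs in very short ranges of steps. Note that $h\ge cL^{1/2}$ on $[aL-1,(1-a)L]$, and that $h$ has Lipschitz constant at most $CL^{-1/2}$ there.

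\begin{lemma}\label{fast}
With probability tending to one, the following hold.
\begin{itemize}
\item[(a)] $|R_k(u)|\le v(u)^{1/2}h(\log k)+L^{-1/3}$ for all $k\in\cK$ and $u\in\cU$.
\item[(b)] For every $s\in(4L)^{-1}\mathbb Z$ with $[s,s+\delta]\subset[aL,(1-a)L]$, and for each sign, there is a step $k$ with $\log k\in[s,s+\delta]$ and $\pm R_k(\half)\ge\sigma h(s)-L^{-1/3}$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{fast}.}
We have
\[
R_k(u)=\sum_{0\le i<N_k}N_k^{-1/2}\Big\{\eta_k(ik,u)-\frac1k\sum_{0\le r<k}\eta_k(ik+r,u)\Big\}.
\]
The $i$th term is bounded by $N_k^{-1/2}$ and depends only on the $E_j$ with $j\in(ik,(i+2)k]$. So Lemma \ref{coup} applies to $R_k(u)$. It also applies to a pair $(R_k(u),R_l(u))$ with $k<l\le2k$: attach the $i'$th term of $R_l$ to the index $\lfloor i'l/k\rfloor$ to get a $4$-dependent sequence.

(a) Fix an integer $j$ such that $\cK\cap[e^j,e^{j+1})$ is not empty. This set has a $(\delta e^{2j}/n)$-net, made of its own points, of cardinality at most
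\[
C\min(e^j,\delta^{-1}ne^{-j})\le C\delta^{-1}e^{h(j)^2/2}.
\]
For $k$ in the net and $u\in\cU$, Lemmas \ref{coup} and \ref{cov}(a) give
\[
\PP\big(|R_k(u)|>v(u)^{1/2}\{h(j)+L^{-1/3}\}+L^{-3}\big)\le2e^{-h(j)^2/2-cL^{1/6}}+O(n^{-2}).
\]
The sum of these bounds over the net, over $u$ and over $j$ tends to zero. By \eqref{oL} and \eqref{oA}, passing from any step to the nearest point of the net changes $R_k(u)$ by at most $2L^{-3}$. Since $v(u)^{1/2}\le\sigma<1/2$ and $|h(j)-h(\log k)|\le CL^{-1/2}$, (a) follows.

(b) Fix $s$. We treat the sign $+$; the other is identical. In $[e^s,e^{s+\delta/2}]$ choose a longest arithmetic progression of integers $k_1,\dots,k_m$ with difference $\lceil2e^{2s}/(\delta n)\rceil$. Then $m\ge c\delta^2e^{h(s)^2/2}$, and Lemma \ref{cov}(c) applies to any two of these steps. By Lemma \ref{coup} with $d=2$ and $\varepsilon=C\delta^{1/2}$, each pair $(R_{k_i}(\half),R_{k_j}(\half))$, $i\ne j$, can be coupled with two independent $N(0,\sigma^2)$ variables within $CL^{-4}$, outside a negligible event.

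Let $y=h(s)-L^{-1/3}$ and $P=1-\Phi(y)$. Then $P\ge1/n$ and $mP\ge e^{cL^{1/6}}$. Moving $y$ by $CL^{-4}$ multiplies $P$ by $1+O(L^{-3})$. Hence the events $B_i=\{R_{k_i}(\half)>\sigma y\}$ satisfy
\[
\PP(B_i)=P\,(1+O(L^{-3})),\qquad \PP(B_i\cap B_j)=P^2(1+O(L^{-3}))\quad(i\neq j).
\]
By Chebyshev's inequality, the probability that no $B_i$ occurs is at most $C/(mP)+CL^{-3}=O(L^{-3})$. There are $O(L^2)$ values of $s$. \qed

\begin{lemma}\label{slow}
An extension of the probability space carries a copy $X_n$ of $X$ such that, with probability tending to one, the following hold.
\begin{itemize}
\item[(a)] $|X_n(s)-X_n(s')|\le L^{-2/3}$ for $s,s'\in[0,L]$ with $|s-s'|\le1/L$.
\item[(b)] $|V_k(\half)-X_n(\log k)|\le L^{-1/2}$ for all $k\in\cK$.
\item[(c)] For all $k\in\cK$ and $u\in\cU$, $|V_k(u)|\le\log L$. If also $|u-\half|\le L^{-2/9}$, then $|V_k(u)-V_k(\half)|\le L^{-1/9}\log L$.
\end{itemize}
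\end{lemma}

\noindent\textbf{Proof of Lemma \ref{slow}.}
(a) By \eqref{Gam} and Kolmogorov's criterion, the H\"older norm of order $7/10$ of $X$ on $[0,2]$ is finite. By Fernique's theorem it has a Gaussian tail. So, with probability tending to one, that norm is at most $\log L$ on each of the intervals $[j,j+2]$, $j=0,\dots,\lfloor L\rfloor$. This gives (a) for any copy of $X$.

(b) Form $\cK'$ by picking one element of $\cK$ in each interval $[e^{i\delta},e^{(i+1)\delta})$ which meets $\cK$. It has $O(L^{21})$ elements. Let $K=\lceil n^{1-a}\rceil$ and $p=\lceil n/K\rceil$. Write $(V_k(\half))_{k\in\cK'}=T_1+\dots+T_p$, where $T_i$ collects the terms $\eta_k(j,\half)$ of $A_k$ and the terms $E_{j+1}-1$ of $Z$ with $(i-1)K\le j<iK$, with their coefficients. This sequence is $1$-dependent.

The contribution of $A_k$ to $T_i$, grouped in runs of $k$ terms, is a $1$-dependent sum of at most $2K/k$ centred variables bounded by $N_k^{-1/2}$. By Hoeffding's inequality its $\psi_1$-norm is at most $C(K/n)^{1/2}\le Cp^{-1/2}$. The contribution of $Z$, a centred gamma variable, obeys the same bound. Lemmas \ref{coup} and \ref{cov}(b) now couple $(V_k(\half))_{k\in\cK'}$, within $n^{-c}$, with a vector distributed as $(X(\log k))_{k\in\cK'}$. Extend this vector to a path $X_n$ by using the conditional law of $X$. Then (b) follows from (a) and \eqref{oA}.

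(c) Grouped in runs of $k$ terms, $A_k(u)-A_k(u')$ satisfies \eqref{Bern} with $M=N_k^{-1/2}$ and any $B\ge|u-u'|$. Take $t=\half B^{1/2}\log L$, first with $u'=0$ and $B=1$, then with $u'=\half$ and $B=L^{-2/9}$. Each probability is at most $Ce^{-c(\log L)^2}$, and $\cK'\times\cU$ has $O(L^{41})$ elements. We pass to all $k\in\cK$ by \eqref{oA}. We pass from $A_k$ to $V_k$ by the H\"older bound on $\phi$ and the fact that $\PP(|Z|>(\log L)^{1/2})\to0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}, continued.}
We work on the intersection of the events in Lemmas \ref{osc}, \ref{fast} and \ref{slow}. Let $k\in\cK$, $s=\log k$ and $u\in\cU$. If $|u-\half|>L^{-2/9}$, then by Lemma \ref{cov}(a),
\[
|R_k(u)+V_k(u)|\le\sigma h(s)-cL^{1/18}+L^{-1/3}+\log L\le\sigma h(s).
\]
For the other $u$,
\[
|R_k(u)+V_k(u)|\le\sigma h(s)+|X_n(s)|+2L^{-1/9}\log L .
\]
With \eqref{lin}, this gives $\|\beta_{n,k}\|\le\sigma h(s)+|X_n(s)|+L^{-1/10}$.

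Conversely, let $s^*\in I$. Some subinterval of $I$ of length $1/L$ contains $s^*$, and it contains an interval $[s,s+\delta]$ with $s\in(4L)^{-1}\mathbb Z$. Take the step $k$ given by Lemma \ref{fast}(b) for the sign of $X_n(s^*)$. Then $\log k\in I$ and
\[
\|\beta_{n,k}\|\ge|R_k(\half)+V_k(\half)|-L^{-2}\ge\sigma h(s^*)+|X_n(s^*)|-2L^{-1/3}.
\]
This completes the proof. \qed

\section{The Glivenko--Cantelli theorem}

In this section all sample sizes are taken from the single sequence $U_1,U_2,\dots$. Part (i) below will also dispose of the very large steps in Section 4.

\begin{theorem}\label{T2}
Let $1\le K_n\le n$ be integers.
\begin{itemize}
\item[(i)] There is an absolute constant $C_0$ such that almost surely, for all large $n$ and all $1\le k\le n$,
\[
\|\beta_{n,k}\|\le C_0(\log N_k+\log\log n)^{1/2}.
\]
\item[(ii)] If $n^{-1}K_n\log\log n\to0$, then $\max_{k\le K_n}\|F_{n,k}-H_k\|\to0$ almost surely.
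\item[(iii)] If $\liminf n^{-1}K_n\log\log n>0$, then $\limsup\|F_{n,K_n}-H_{K_n}\|>0$ almost surely.
\end{itemize}
\end{theorem}

By Remark \ref{norm}, part (ii) contains \cite[Theorem 5]{Lo}.

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
(i) By \eqref{crude} and Chernoff's bound for $S_n$,
\[
\PP\Big(\max_{k\le n}\|\beta_{n,k}\|>5L^{1/2}\Big)\le2n^{-7}+\PP(n^{1/2}|\log\mu|>3L^{1/2})=O(n^{-2}).
\]
The Borel--Cantelli lemma, which needs only the law for each $n$, settles the steps with $N_k\ge n^{1/5}$.

For the other steps we use the approximation of the uniform quantile process by a Kiefer process \cite[Theorem 4.5.3]{CR}. It allows us to assume that there is a Brownian sheet $W(t,y)$ with
\[
\max_{0\le j\le n}\Big|nU_{j,n}-j-W\Big(\frac jn,n\Big)+\frac jnW(1,n)\Big|=O(n^{1/4}L)\quad\text{a.s.}
\]
(Indexing the sample by $n$ instead of $n-1$ costs only $O(L^{1/2})$ here.) Put
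\[
G_i(t,y)=\frac{W(it,y)-W((i-1)t,y)}{(ty)^{1/2}} .
\]
For fixed $(t,y)$ these are independent standard normal variables. Almost surely, uniformly in $i$ and $k$,
\begin{equation}\label{kief}
\frac{nD^k_{i,n}-k}{k^{1/2}}=G_i\Big(\frac kn,n\Big)-\frac{k^{1/2}}nW(1,n)+O\Big(\frac{n^{1/4}L}{k^{1/2}}\Big).
\end{equation}
Let $\Delta_N(t,y)$ be $N^{1/2}$ times the uniform distance between $\Phi$ and the empirical distribution function of $G_1(t,y),\dots,G_N(t,y)$. Moving every point of a sample by at most $\epsilon$ changes its uniform distance to $\Phi$ by at most $\epsilon$. So \eqref{kief}, the Berry--Esseen bound for $H_k$ and the law of the iterated logarithm for $W(1,\cdot)$ give, almost surely for large $n$ and all $k$ with $N_k<n^{1/5}$,
\begin{equation}\label{red}
\|\beta_{n,k}\|\le\Delta_{N_k}(k/n,n)+2(\log\log n)^{1/2}+1 .
\end{equation}

For integers $N,p\ge1$ consider the set of $(t,y)$ with $1/(2N)\le t\le1/N$ and $1\le2^{-p}y\le2$. The H\"older norm of order $1/3$ of $2^{-p/2}W(\cdot,2^p\,\cdot)$ on $[0,1]\times[1,2]$ has a finite second moment and a law which does not depend on $p$. Almost surely it is therefore at most $p$ for all large $p$. In that case, moving $(t,2^{-p}y)$ by at most $\epsilon\le1$ within the set changes each $G_i$, $i\le N$, by at most $CpN^{3/2}\epsilon^{1/3}$. For $\epsilon=(pN)^{-6}$ it changes $\Delta_N$ by at most an absolute constant.

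An $\epsilon$-net has at most $C(pN)^{12}$ points. At each of them the Dvoretzky--Kiefer--Wolfowitz inequality gives
\[
\PP\big(\Delta_N>\{7\log(pN)\}^{1/2}\big)\le2(pN)^{-14}.
\]
The total over the nets, $N$ and $p$ is finite. Hence almost surely, for all large $p$ and all $N$, $\Delta_N\le\{7\log(pN)\}^{1/2}+C$ on the whole set. Taking $N=N_k$ and $p=\lfloor\log_2n\rfloor$ in \eqref{red} proves (i).

(ii) Divide the bound in (i) by $N_k^{1/2}$, and note that $\min_{k\le K_n}N_k/\log\log n\to\infty$.

(iii) There is a constant $B$ such that $\lfloor n/K_n\rfloor\le B\log\log n$ for large $n$. Take $n=n_j=j^j$, $t=K_n/n$ and $N=\lfloor n/K_n\rfloor\le2B\log j$. Write $G_i(t,n_j)=G_i'+G_i''$, where $G'_i$ is the contribution of $W(\cdot,n_j)-W(\cdot,n_{j-1})$. The $G_i''$ have variance at most $1/j$, so almost surely $\max_{i\le N}|G_i''|\le1$ for all large $j$.

Choose $Q$ with $(2\Phi(Q)-1)^{2B}\ge e^{-1}$. The $G_i'$ are independent centred normal variables of variance at most one, so the event $\{\max_{i\le N}|G_i'|\le Q\}$ has probability at least $1/j$. These events are independent for different $j$, and so infinitely many of them occur. When one occurs and $j$ is large, \eqref{kief} shows that all the standardized spacings of step $K_n$ lie in one interval of length $2Q+4$. Such an interval has normal measure at most $2\Phi(Q+2)-1$. Hence the upper limit in (iii) is at least $1-\Phi(Q+2)$. \qed

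\section{The worst step}

Let $M_n=\max_{k\le K_n}\|\beta_{n,k}\|$, and let $\hat k_n$ be the smallest step at which this maximum is attained. Recall Pickands' constant
\[
\mathcal H_\alpha=\lim_{T\to\infty}\frac1T\,\EE\exp\max_{0\le t\le T}\{2^{1/2}B_{\alpha/2}(t)-t^\alpha\},
\]
where $B_{\alpha/2}$ is standard fractional Brownian motion of index $\alpha/2$. Put
\[
\kappa=\Big(\frac2\pi\Big)^{1/2}\frac{\tau}{\sigma}\,\frac{\mathcal H_{3/2}}{\{3(\pi-3)\}^{2/3}} .
\]

\begin{theorem}\label{T3}
Consider either of the following cases.

\smallskip
\noindent I. All steps: $K_n=n$. Put $\lambda=\log n$ and $\nu=2$.

\smallskip
\noindent II. Steps up to an integer $K_n$ with $n^b\le K_n\le n^{1/2}$, for some fixed $b>0$. Put $\lambda=2\log K_n$ and $\nu=1$.

\smallskip
\noindent With $\ell=\log\lambda$, the variables
\[
\frac{\ell^{1/2}}{\tau}\big(M_n-\sigma\lambda^{1/2}-\tau\ell^{1/2}\big)+\frac13\log\ell-\log(\nu\kappa)
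\qquad\text{and}\qquad
\frac\sigma\tau\Big(\frac\ell\lambda\Big)^{1/2}\Big(\log\hat k_n-\frac\lambda2\Big)
\]
converge jointly in law to independent variables. The first limit has distribution function $\exp(-e^{-x})$. The second has density $\half e^{-|t|}$ on $\mathbb R$ in Case I, and density $e^{t}$ on $(-\infty,0]$ in Case II.
\end{theorem}

Case I gives \eqref{head}. By Remark \ref{norm}, Case II also holds with the normalization of \cite{Lo} when $K_n\le n^{1/2}/\log n$, since an extra error $O(1/L)$ does not affect the proof below.

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}.}
We use the following classical results; see \cite{Pi}, \cite[Chapter 12]{LLR} and, for the absolute value, \cite[Theorem A1 and Corollary A1]{BR}. Let $Y$ be a continuous centred stationary Gaussian process whose covariance is $1-\gamma|s|^\alpha+o(|s|^\alpha)$ at zero and decays exponentially at infinity. Put
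\[
\Psi(y)=(2/\pi)^{1/2}\gamma^{1/\alpha}\mathcal H_\alpha\,y^{2/\alpha-1}e^{-y^2/2}.
\]
Then
\begin{equation}\label{P1}
\PP\Big(\max_{[0,1]}|Y|>y\Big)\le C\Psi(y),\qquad y\ge1,
\end{equation}
and, if $T,y\to\infty$ with $T\Psi(y)\to\omega\in(0,\infty)$,
\begin{equation}\label{P2}
\PP\Big(\max_{[0,T]}|Y|\le y\Big)\to e^{-\omega}.
\end{equation}
By \eqref{Gam} they apply to $Y=X/\tau$, with $\alpha=3/2$ and $\gamma=1/\{3(\pi-3)\}$.

\smallskip
\emph{The extreme steps.} By \eqref{crude}, $\max_{k<n^a}\|\beta_{n,k}\|\le2(aL)^{1/2}$ with probability tending to one. By Theorem \ref{T2}(i), the same is true of the bound $\max_{k>n^{1-a}}\|\beta_{n,k}\|\le2C_0(aL)^{1/2}$. Fix $a$, with $a<b$ in Case II, so small that both bounds are below $\half\sigma\lambda^{1/2}$. It then suffices to prove the theorem with the steps restricted to $\cK$, where Theorem \ref{T1} applies.

\smallskip
\emph{Rescaling.} Let $T=(\tau/\sigma)(\lambda/\ell)^{1/2}$ and $s=\lambda/2+Tt$. The admissible values $aL\le s\le\min\{\log K_n,(1-a)L\}$ correspond to an interval $J_n$ of values of $t$. It tends to $J_\infty=\mathbb R$ in Case I and to $J_\infty=(-\infty,0]$ in Case II. Under the normalization of $M_n$ in the theorem, $\sigma h(s)+|X_n(s)|$ becomes $\zeta_n(t)+d_n(t)$, where
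\begin{align*}
\zeta_n(t)&=\frac{\ell^{1/2}}\tau\big(|X_n(s)|-\tau\ell^{1/2}\big)+\frac13\log\ell-\log(\nu\kappa),\\
d_n(t)&=\frac{\sigma\ell^{1/2}}\tau\big\{(\lambda-2T|t|)^{1/2}-\lambda^{1/2}\big\}.
\end{align*}
We have $d_n(t)\le-|t|$ on $J_n$, and $d_n(t)\to-|t|$ uniformly on compact sets. The error in Theorem \ref{T1} becomes $O(\ell^{1/2}L^{-1/10})=o(1)$.

The inequality $\zeta_n(t)\le x$ means that $|X_n(s)|/\tau\le y_n(x)$, where
\[
y_n(x)=\ell^{1/2}+\ell^{-1/2}\{x-\tfrac13\log\ell+\log(\nu\kappa)\}.
\]
Since $e^{-y_n(x)^2/2}\sim\lambda^{-1/2}\ell^{1/3}e^{-x}/(\nu\kappa)$, the definition of $\kappa$ gives $T\Psi(y_n(x))\to e^{-x}/\nu$. So by \eqref{P2}, for every non-degenerate compact interval $J$,
\begin{equation}\label{blk}
\PP\Big(\max_J\zeta_n\le x\Big)\to\exp(-|J|e^{-x}/\nu).
\end{equation}

\smallskip
\emph{Independence.} Take finitely many disjoint compact intervals. By Lemma \ref{slow}(a), restricting $s$ to a grid of mesh $1/L$ changes the maxima of $\zeta_n$ on them by $o_{\PP}(1)$. The values of $X_n$ at these grid points form a Gaussian vector of dimension at most $L^2$. By \eqref{Gam}, covariances between different intervals are $O(e^{-cT})$. By \eqref{GG} in the Appendix, this vector can be coupled within $O_{\PP}(L^3e^{-cT/2})$ with one whose blocks have the same laws and are independent. Thus the maxima are asymptotically independent.

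This remains true if the intervals share endpoints. Indeed, remove pieces of length $\epsilon$ at their ends; by \eqref{blk}, the limiting probability that $\zeta_n$ exceeds a given level on these pieces is $O(\epsilon)$.

\smallskip
\emph{The drift.} Let $J,J'\subset J_\infty$ be compact intervals with disjoint interiors. Cut them into short intervals and bound $d_n$ above and below by constants on each. Letting the mesh tend to zero after $n\to\infty$, we get
\begin{multline}\label{joint}
\PP\Big(\max_{J\cap J_n}(\zeta_n+d_n)\le x,\ \max_{J'\cap J_n}(\zeta_n+d_n)\le x'\Big)\\
\to\exp\Big(-\frac{e^{-x}}\nu\int_Je^{-|t|}dt-\frac{e^{-x'}}\nu\int_{J'}e^{-|t|}dt\Big).
\end{multline}
For fixed $x$, large $n$ and all integers $j\ge0$, \eqref{P1} gives
\[
\PP\Big(\max_{j\le|t|\le j+1}\zeta_n(t)>x+j\Big)\le CT\,\Psi\big(y_n(x)+j\ell^{-1/2}\big)\le C_xe^{-j/2}.
\]
This is summable and $d_n(t)\le-|t|$, so \eqref{joint} extends to unbounded intervals.

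Finally, let $\theta$ be interior to $J_\infty$. Take $J=(-\infty,\theta]$, $J'=J_\infty\cap[\theta,\infty)$ and $q=\nu^{-1}\int_Je^{-|t|}dt$. By Theorem \ref{T1} and \eqref{joint}, the normalized maxima of $\|\beta_{n,k}\|$ over the two corresponding ranges of steps converge to independent variables with distribution functions $\exp(-qe^{-x})$ and $\exp(-(1-q)e^{-x})$. These are almost surely distinct. The probability that the first is the larger one and is at most $x$ equals
\[
\int_{-\infty}^xqe^{-y}\exp(-e^{-y})\,dy=q\exp(-e^{-x}).
\]
This is the announced joint distribution function at $(x,\theta)$. \qed

\begin{conclusion}
A critical value computed for one step is exceeded by some other step with probability tending to one. Theorem \ref{T3} gives critical values which are asymptotically valid for every data-dependent choice of the step, and asymptotically exact for the worst one. The error in Theorem \ref{T1} decays only as a power of $\log n$, and we make no claim about accuracy at moderate sample sizes.
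\end{conclusion}

\appendix
\section{Proof of Lemma \ref{coup}}

We first compare two Gaussian laws. Let $\Sigma,\Sigma'$ be $d\times d$ covariance matrices whose entries differ by at most $\varepsilon'$. In operator norm,
\[
\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}\le(d\varepsilon')^{1/2}.
\]
So if $\xi$ is a standard normal vector, then with probability at least $1-2de^{-L^2/2}$,
\begin{equation}\label{GG}
|\Sigma^{1/2}\xi-\Sigma'^{1/2}\xi|\le dL\,\varepsilon'^{1/2}.
\end{equation}

Next we recall Zaitsev's theorem \cite[Theorem 1.1]{Za}, in the coupling form given by the Strassen--Dudley theorem. A sum $T'$ of independent centred vectors in $\mathbb R^d$, each of norm at most $M$, can be coupled with a centred Gaussian vector $G'$ of the same covariance so that, for a given $t>0$,
\begin{equation}\label{Zai}
\PP(|T'-G'|>t)\le C d^{5/2}\exp\Big(-\frac{ct}{d^{5/2}M}\Big),
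\end{equation}
with absolute constants.

Cut $1,\dots,p$ into consecutive stretches of $\lceil p^{1/2}\rceil$ indices, and delete the last four indices of each complete stretch. The sums of the $T_i$ over what remains of the stretches are independent; call them the block sums.

By Bernstein's inequality on each residue class modulo $5$, a $4$-dependent sum of $r$ centred variables of $\psi_1$-norm at most $M$ has $\psi_1$-norm at most $Cr^{1/2}M$. So each coordinate of each block sum has $\psi_1$-norm at most $Cp^{-1/4}$, and so has each coordinate of the sum of the deleted terms.

Truncate the coordinates of the block sums at $\pm p^{-1/8}$, centre them again, and let $T'$ be the sum of the resulting vectors. A given coordinate is affected by the truncation with probability at most $2\exp(-cp^{1/8})$, and its change has $L^2$-norm at most $C\exp(-cp^{1/8})$. Consequently:
\begin{itemize}
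\item $|T-T'|\le p^{-1/16}$ outside a negligible event;
\item each coordinate of $T-T'$ has $L^2$-norm $O(p^{-1/4})$.
\end{itemize}
The coordinates of $T$ have bounded variance. By the Cauchy--Schwarz inequality, the covariance matrix $\Sigma'$ of $T'$ therefore differs from $\Sigma$ by at most $\varepsilon'=\varepsilon+Cp^{-1/4}$ in each entry.

Apply \eqref{Zai} with $M=2d^{1/2}p^{-1/8}$ and $t=p^{-1/16}$. Since $d\le L^{30}$ and $p\ge n^a/2$, the event $\{|T'-G'|>t\}$ is negligible. On a further extension write $G'=\Sigma'^{1/2}\xi$ with $\xi$ standard normal, and put $G=\Sigma^{1/2}\xi$. By \eqref{GG}, outside a negligible event,
\[
|T-G|\le2p^{-1/16}+dL(\varepsilon+Cp^{-1/4})^{1/2}\le dL\varepsilon^{1/2}+n^{-c}.
\]
This proves the lemma. \qed

\end{document}
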